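# Keep a Few More, Learn Much More: Control of Range Variance in One-Pass Threshold Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Threshold sampling minimizes the sum $V$ of the variances of the estimated record sizes, for a given expected number $k$ of samples. Its fixed-size successor VarOpt attains this optimum in one pass, but a range of keys can still have variance of order $V$. We show that spare storage removes most of this variance. A reservoir of $k+s$ records, filled from a stream or through any fixed tree of merges, yields exactly $k$ samples with the probabilities of threshold sampling. No subset has larger variance than under threshold sampling. For ordered keys, every prefix has variance at most $V/(2(s+1))+z^2/4$, where $z$ is the threshold.

For $s<k$, the order $V/(s+1)$ is optimal in the worst case among comparison-based one-pass algorithms that preserve the optimum $V$ at all times. For boxes in fixed dimension $d$ and $s<k$, we obtain order $kz^2(s+1)^{-1/d}$. This is optimal among one-pass algorithms that preserve $V$ by updates that are unbiased, keep the total, and create no positive covariance. Allowing a factor $1+\varepsilon$ on arbitrary subsets improves the box bound to $kz^2/(\varepsilon(s+1))$, up to logarithmic factors in $s$.

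***Index Terms*—** Estimation, Flows, Range Queries, Reservoir Sampling, Variance Reduction

## I. Introduction

Records $i=1,\dots,n$ arrive with sizes $x_i>0$ and keys $c_i\in K$. From a sample of $k<n$ records we want to estimate $X(C)=\sum_{i:c_i\in C}x_i$, where $C\subset K$ is specified after sampling. Any subset may be requested, but ranges of addresses, ports or times are of particular interest. How accurately can a one-pass sample answer range queries while giving up nothing on the other subsets?

### A. Motivation

*1) Threshold sampling:* Duffield, Lund and Thorup [1, Theorem 1] consider schemes that select each record independently and divide its size by its selection probability. They prove that variance plus $z^2$ times expected sample volume is minimized by the probabilities $\min\{1,x_i/z\}$. Choose $z$ so that these sum to $k$. The estimate of $X(C)$ then has variance
$$
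V(C)=\sum_{i:c_i\in C}x_i(z-x_i)^+ ,\qquad V:=V(K)\le kz^2. \tag{1}
$$

*2) Later improvements:* Dependence between selections cannot reduce the sum of the individual variances below $V$ [2], [4]. Priority sampling matches $V$ with a fixed volume $k+1$ [2], [3]. VarOpt [5], which extends Chao's procedure [6], matches it with volume $k$, in one pass and under merging. It also has an exact total and no positive covariances, and it minimizes the average variance over the subsets of each cardinality.

These schemes ignore the keys. With unit sizes, a range holding half the records has variance $V/2$ under threshold sampling and more than $V/4$ under VarOpt. Giving VarOpt $s$ more slots gains only a factor of about $1+s/k$ on long streams.

*3) Ranges and the one-pass obstacle:* Cohen, Cormode and Duffield [7] construct samples with the VarOpt properties whose error on every interval is at most $2z$. Their construction needs all the data in memory or, for a high-probability guarantee, two passes and memory of order $k\log k$. They observe that the one-pass VarOpt reservoir is unique and ignores structure. Their streaming algorithms [8] therefore relax the guarantee on arbitrary subsets.

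### B. Contribution

*1) Requirements and the basic problem:* We allow the reservoir to hold $k+s$ records between arrivals. We require that at any time it can deliver exactly $k$ samples with the probabilities and weights of threshold sampling. It must also support progressive resampling through a tree of collectors.

*2) Results:* Theorem 1 reduces this problem to one about small sets of keys, with no sizes involved. The covariance matrix of the reservoir is a nonnegative combination, of total weight at most $V$, of matrices that we may design on sets of $s+2$ or more keys.

For ordered keys this gives (Theorem 2)
$$
\mathsf{Var}\,\widehat X(C)\le V(C)\ \text{ for every }C,\qquad
\mathsf{Var}\,\widehat X(C)\le \frac{V}{2(s+1)}+\frac{z^2}{4}\ \text{ for every prefix }C. \tag{2}
$$
Thus the cost in [1, Theorem 1] does not increase for any class of keys, while the worst-case variance of a range falls by a factor of order $s$, for $s\le k$. With one percent of spare storage, the variance of a prefix is at most $50.25z^2$, however large $k$ is. For VarOpt it can be about $kz^2/4$.

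Theorem 5 shows that, for $s<k$, no comparison-based algorithm that preserves the optimum $V$ at all times improves (2) by more than a constant factor. This holds even with biased range estimates and unlimited auxiliary memory.

*3) Outline:* Section II develops the sampling theory. Section III treats intervals, tail bounds, boxes and running time. Section IV proves the lower bounds. Section V handles several classifications at once, at the price of a factor $1+\varepsilon$ on arbitrary subsets. Section VI discusses related work, and Section VII concludes.

## II. Sampling Theory

### A. Weights and thresholds

Fix integers $k\ge1$ and $s\ge0$. We assume exact real arithmetic. A sample is represented by a vector $w\ge0$ of weights, with $w_i=0$ for a discarded record. Write $w(C)=\sum_{i:c_i\in C}w_i$, and let $1_C$ be the indicator vector of the records with key in $C$. For $u>0$ put
$$
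N_u(w)=\sum_i\min\{1,w_i/u\}.
$$
This function is continuous and nonincreasing in $u$. It is strictly decreasing once $u$ exceeds the smallest nonzero weight. If $w$ has more than $k$ nonzero entries, there is therefore a unique $\tau(w)$ with $N_{\tau(w)}(w)=k$. The threshold in (1) is $z=\tau(x)$.

### B. Moves with prescribed covariance

A *rule* assigns to each set $Y$ of at least two records a finitely supported distribution $\mu_Y$ on unit vectors $e\in\mathbb R^Y$ whose coordinates sum to zero. It may use the keys in $Y$. Put
$$
U_Y=\sum_e\mu_Y(e)\,ee^{\mathsf T},
$$
extended by zeros outside $Y$. Then $U_Y\succeq0$, $\operatorname{tr}U_Y=1$ and $U_Y\mathbf 1=0$. By spectral decomposition, every matrix on $Y$ with these properties arises from some $\mu_Y$.

A *pair rule* uses only vectors with two nonzero coordinates, $1/\sqrt2$ and $-1/\sqrt2$. We say that $C$ *separates* a pair if it contains exactly one of its keys. For a pair rule, the off-diagonal entries of $U_Y$ are nonpositive, and
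$$
1_C^{\mathsf T}U_Y1_C=\tfrac12\,\mu_Y(C\text{ separates the pair}). \tag{3}
$$

Given weights $w$ and a *cap* $\zeta$, call the records in $Y=\{i:0<w_i<\zeta\}$ *fractional*. For each $e$ in the support of $\mu_Y$, let $\alpha_e,\beta_e>0$ be the largest numbers such that $w+\alpha_ee$ and $w-\beta_ee$ have their $Y$-coordinates in $[0,\zeta]$. A *move* has two steps.

1. Choose $e$ with probability $\sigma\mu_Y(e)/(\alpha_e\beta_e)$, where $\sigma$ is the normalizing constant.
2. Add $\alpha_ee$ to $w$ with probability $\beta_e/(\alpha_e+\beta_e)$. Otherwise subtract $\beta_ee$.

**Lemma 1:** A move preserves the total weight and makes at least one fractional weight equal to $0$ or $\zeta$. Its increment has mean zero and covariance matrix $\sigma U_Y$.

*Proof:* The first assertion follows from $\sum_ie_i=0$ and the maximality of $\alpha_e,\beta_e$. Given $e$, the increment has mean zero and covariance $\alpha_e\beta_e\,ee^{\mathsf T}$. The factor $\alpha_e\beta_e$ cancels against the selection probability. ∎

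The weights thus affect only the scale $\sigma$ of the covariance. Its shape is fixed by the rule.

### C. Composing sampling operations

Let $m\ge k$. To *reduce* $w$ to size $m$, do nothing if it has at most $m$ nonzero entries. Otherwise set $\zeta=\tau(w)$, and make moves with this cap until at most $m$ nonzero entries remain.

A *sampling tree* is a rooted tree, fixed independently of the random choices, whose leaves are the records with weights $x_i$. Each internal node collects the weighted records of its children and reduces them to size $k+s$. A stream is the case in which each node joins one new record to the previous output.

The output $W$ of the root is the *reservoir*. We *extract* a sample $\widehat x$ by reducing a copy of $W$ to size $k$, possibly with a second rule, whose matrices we denote by $U'_Y$. The estimate of $X(C)$ is $\widehat X(C)=\widehat x(C)$.

**Lemma 2:**

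(i) Every move in a reduction to size $m$ has $|Y|\ge m-k+2$. In particular, reductions are well defined and terminate.

(ii) Every cap used in the tree is at most $z$, and $N_z(W)=k$. Every move of the extraction has cap $z$.

*Proof:* A move with cap $\zeta$ keeps the affected weights in $[0,\zeta]$ and preserves their sum. It therefore preserves $N_u(w)$ for all $u\ge\zeta$.

(i) Before each move $N_\zeta(w)=k$, and at least $m+1$ entries are nonzero. Hence
$$
\sum_{i\in Y}(1-w_i/\zeta)=\#\{i:w_i>0\}-k\ge m+1-k.
$$
Each summand is less than one, so $|Y|\ge m-k+2$. Each move shrinks $Y$, which gives termination.

(ii) For a set $I$ of records let $x_I$ be the restriction of $x$ to $I$. Put $z_I=\tau(x_I)$ if $|I|>k$, and $z_I=0$ otherwise. Enlarging $I$ cannot decrease $z_I$, so $z_I\le z$.

We show by induction that the output $w$ of a node with leaf set $I$ satisfies $N_u(w)=N_u(x_I)$ for all positive $u\ge z_I$. This is clear at a leaf. At an internal node it holds for the input, by induction and monotonicity of $z_I$. If moves are needed, uniqueness of $\tau$ shows that their cap is $z_I$, so the identity is preserved.

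At the root we obtain $N_z(W)=k$. Uniqueness of $\tau$ then gives the cap of the extraction. ∎

### D. Control of volume and covariance

**Theorem 1:** The following hold for all sizes and keys, every sampling tree, and every choice of rules.

(i) $W$ has at most $k+s$ nonzero entries and $\widehat x$ has exactly $k$. Both have mean $x$ and total $\sum_ix_i$. Each $\widehat x_i$ equals $\max\{x_i,z\}$ with probability $\min\{1,x_i/z\}$, and is zero otherwise.

(ii) There are nonnegative numbers $\lambda_Y,\lambda'_Y$ such that
$$
\mathsf{Cov}\,W=\sum_{|Y|\ge s+2}\lambda_YU_Y,\qquad
\mathsf{Cov}\,\widehat x=\mathsf{Cov}\,W+\sum_{|Y|\ge2}\lambda'_YU'_Y .
$$
They satisfy $\sum\lambda_Y+\sum\lambda'_Y=V$, and $\sum_{|Y|\le m}\lambda'_Y\le mz^2/4$ for every $m$.

(iii) If both rules are pair rules, then $W$ and $\widehat x$ have no positive covariances between distinct records, and $\mathsf{Var}\,\widehat X(C)\le V(C)$ for every $C$.

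(iv) Suppose the two rules coincide, and $1_C^{\mathsf T}U_Y1_C\le h(|Y|)$ for all $Y$, where $h$ is nonnegative and nonincreasing. Then $\mathsf{Var}\,W(C)\le h(s+2)V$, and
$$
\mathsf{Var}\,\widehat X(C)\le h(s+2)V+\frac{z^2}{4}\sum_{m=2}^{s+1}m\bigl(h(m)-h(m+1)\bigr). \tag{4}
$$

*Proof:* Process the nodes with children before parents, and then perform the extraction. Follow the vector of all $n$ current weights. By Lemma 1 it is a martingale, with a bounded number of steps, that starts at $x$ and has constant total.

(i) All caps are at most $z$. A record with $x_i\ge z$ is therefore never changed, and every other weight stays in $[0,z]$. The vector $\widehat x$ has at most $k$ nonzero entries, and $N_z(\widehat x)=k$. So it has exactly $k$, each at least $z$. For $x_i<z$ this gives $\widehat x_i\in\{0,z\}$, and the mean determines the probability.

(ii) Let $\lambda_Y$ be the expected sum of $\sigma$ over the moves in the tree whose fractional set is $Y$. Define $\lambda'_Y$ likewise for the extraction. Martingale increments are orthogonal, so Lemmas 1 and 2 give the two matrix identities. Taking traces and using (i),
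$$
\sum\lambda_Y+\sum\lambda'_Y=\sum_i\mathsf{Var}\,\widehat x_i=V.
$$
During extraction the fractional set only shrinks. Condition on the first moment at which it has at most $m$ elements. The expected sum of $\sigma$ over the remaining moves is the trace of the conditional covariance of $\widehat x$. This trace is $\sum_{i\in Y}w_i(z-w_i)\le mz^2/4$.

(iii) Every matrix in (ii) has nonpositive off-diagonal entries. The diagonal of $\mathsf{Cov}\,\widehat x$ is given by (i).

(iv) The first bound is immediate from (ii). For the second, use
$$
h(|Y|)\le h(s+2)+\sum_{m=2}^{s+1}\bigl(h(m)-h(m+1)\bigr)\mathbf 1\{|Y|\le m\}.
$$
Sets with $|Y|\le s+1$ occur only in the extraction, so (ii) gives (4). ∎

We will also use the following identity. If a random vector $w$ has constant total, then $\mathsf{Var}\,w(C)=-\mathsf{Cov}(w(C),w(K\setminus C))$. That is,
$$
\mathsf{Var}\,w(C)=\sum_{\{i,j\}\text{ separated by }C}-\mathsf{Cov}(w_i,w_j). \tag{5}
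$$

## III. Control of Variance over Ranges

### A. Ordered keys

Let $K$ be totally ordered, and break ties between records by index. A *prefix* is a downward closed subset of $K$.

In the tree, let $\mu_Y$ be uniform on the $|Y|-1$ pairs that are adjacent in $Y$. In the extraction, always take the first two fractional records in key order. The latter is ordered pivotal sampling [9], [7].

**Theorem 2:** With these rules, $\widehat x$ satisfies Theorem 1(i) and (iii), and every prefix $C$ has
$$
\mathsf{Var}\,W(C)\le\frac{V}{2(s+1)},\qquad
\mathsf{Var}\,\widehat X(C)\le\frac{V}{2(s+1)}+\frac{z^2}{4}.
$$
If $C$ is a union of $r$ intervals, then $\mathsf{Var}\,\widehat X(C)\le r\bigl(V/(s+1)+z^2/2\bigr)$.

*Proof:* A prefix separates at most one adjacent pair. By (3), $1_C^{\mathsf T}U_Y1_C\le1/(2(s+1))$ whenever $|Y|\ge s+2$. Theorem 1(ii) gives the first bound.

During extraction, the weight of $C$ does not change while $C$ contains two or more fractional records. After that it changes through at most one coordinate, which stays in $[0,z]$. Hence
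$$
|\widehat X(C)-W(C)|\le z,\qquad \mathsf E\bigl(\widehat X(C)-W(C)\bigr)^2\le z^2/4. \tag{6}
$$
The second bound follows because $\mathsf E[\widehat X(C)\mid W]=W(C)$.

A union of $r$ intervals is the symmetric difference of at most $2r$ prefixes. Any pair that it separates is separated by one of these prefixes. The terms of (5) are nonnegative, so its variance is at most the sum of theirs. ∎

### B. Tail bounds

**Theorem 3:** Suppose the tree uses a pair rule under which $C$ separates the pair with $\mu_Y$-probability at most $\kappa\in(0,1]$ whenever $|Y|\ge s+2$. Then for $t>0$,
$$
\mathsf P\bigl[|W(C)-X(C)|\ge t\bigr]\le2\exp\Bigl(-\min\Bigl\{\frac{t^2}{4\kappa V},\frac t{2z}\Bigr\}\Bigr).
$$

*Proof:* A move on a pair $\{a,b\}$ transfers a mean-zero amount $\xi$ between the two records, with $|\xi|\le z$. Its variance $q$ is $w_aw_b$ if $w_a+w_b\le\zeta$, and $(\zeta-w_a)(\zeta-w_b)$ otherwise. In both cases $q\le z^2/4$.

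The two outcomes differ by exchanging the two weights. So $Q(w)=\sum_iw_i^2$ increases by the same amount in both, namely by its mean increase $2q$. The weights of the records with $x_i<z$ stay at most $z$ and keep their total. Therefore, on every run,
$$
Q(W)-Q(x)\le\sum_{i:x_i<z}(zW_i-x_i^2)=V. \tag{7}
$$

Let $|\eta|\le1/z$ and $\theta=\kappa\eta^2$, so that $2\theta q\le1/2$. Let $\chi$ indicate that $C$ separates the chosen pair. We use $e^y\le1+y+y^2$ for $|y|\le1$, and $e^{-y}\le1-y/2$ for $0\le y\le1$. Given the pair, the move multiplies $\exp(\eta w(C)-\theta Q(w))$ by a factor whose mean is at most
$$
(1+\eta^2\chi q)(1-\theta q)\le1+q(\eta^2\chi-\theta).
$$
The pair is chosen with probability proportional to $\mu_Y/q$, so the average of $q(\eta^2\chi-\theta)$ is nonpositive. The exponential is thus a supermartingale, and (7) gives
$$
\mathsf E\,e^{\eta(W(C)-X(C))}\le e^{\kappa\eta^2V}.
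$$
Apply Markov's inequality with $\eta=\pm\min\{t/(2\kappa V),1/z\}$. ∎

For the prefixes of Theorem 2 we have $\kappa=1/(s+1)$. By (6), extraction adds at most $z$ to the error.

### C. Multidimensional keys

Let $K$ be a product of $d$ totally ordered sets. A *box* is a product of intervals.

**Theorem 4:** For $d\ge2$ there is a pair rule such that $\widehat x$ satisfies Theorem 1(i) and (iii), and every box $C$ has
$$
\mathsf{Var}\,\widehat X(C)\le\frac{3dV+\frac32(s+1)z^2}{(s+1)^{1/d}}.
$$
For $s<k$ this is at most $(3d+2)kz^2(s+1)^{-1/d}$.

*Proof:* Let $|Y|=m$ and $g=\lfloor(m-1)^{1/d}\rfloor$. We seek a distribution on pairs in $Y$ that every box separates with probability at most $2d/g$. Boxes induce finitely many subsets of $Y$. By the minimax theorem, it suffices to find one such pair for each finitely supported distribution $\nu$ on boxes.

Write the $l$th side of a box as $P_l^+\setminus P_l^-$, a difference of nested prefixes. For a key $c$ with $l$th coordinate $c^{(l)}$, put
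$$
f_l(c)=\nu(c^{(l)}\notin P_l^-)+\nu(c^{(l)}\notin P_l^+)\in[0,2].
$$
A box drawn from $\nu$ separates $c$ and $c'$ with probability at most $\sum_l|f_l(c)-f_l(c')|$. Divide $[0,2]^d$ into $g^d<m$ cubes of side $2/g$. Two records are mapped by $(f_1,\dots,f_d)$ into the same cube, and they form the required pair.

Since $g\ge\frac12(m/2)^{1/d}$, (3) allows us to take $h(m)=3d\,m^{-1/d}$. Then $m(h(m)-h(m+1))\le3m^{-1/d}$, and $\sum_{m=2}^{s+1}m^{-1/d}\le2(s+1)^{1-1/d}$. Substitute these bounds in (4). ∎

### D. Computational issues

For ordered keys, keep the adjacent fractional pairs in a balanced tree with selection weights $1/q$. A move changes a bounded number of these pairs. Reducing $m$ records, including the computation of the cap, therefore takes $O(m\log m)$ operations.

On a stream one can wait until $k+s+1$ records are present and then reduce to size $k+\lfloor s/2\rfloor$. This gives a sampling tree with $\lfloor s/2\rfloor$ in place of $s$, so the bounds of Theorem 2 at most double. The amortized cost per record is $O\bigl(\frac{k+s}{s+1}\log(k+s+1)\bigr)$. It is logarithmic when $s$ is a fixed fraction of $k$.

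For fixed $d$, the rule of Theorem 4 is found by a linear program of size polynomial in $|Y|$.

## IV. Lower Bounds

### A. The storage available for recent records

We consider one-pass algorithms that cannot recover discarded records and that satisfy the following condition.

**(A)** At most $k+s$ records are stored after each arrival. For every input and every time $t>k$, the algorithm can produce unbiased estimates of $x_1,\dots,x_t$ that vanish on discarded records. The sum of their variances is at most the value of $V$ for these $t$ records.

The reservoirs of Section II satisfy (A).

**Lemma 3:** Assume (A) and unit sizes. At time $t>k$, the expected number of stored records from a fixed set $I$ of $N$ of the first $t$ records is at most $2kN/t+s$.

*Proof:* Let $\pi_i$ be the probability that record $i$ is stored. By Cauchy–Schwarz, its estimate has second moment at least $1/\pi_i$. Here $V=t^2/k-t$, so (A) gives $\sum_i1/\pi_i\le t^2/k$. With $p=k/t$,
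$$
\sum_{i\in I}(\pi_i-2p)\le\sum_{i=1}^t\frac{(\pi_i-p)^2}{\pi_i}\le(k+s)-2k+k=s. \qquad ∎
$$

Both lower bounds use $J=\lceil2k/(s+1)\rceil$ phases, each of $N>k$ unit records. For $s<k$ we have $J\le3k/(s+1)$. At the end of the stream,
$$
V\le\frac{J^2N^2}{k}\le\frac{3JN^2}{s+1}. \tag{8}
$$
Also $V=(1-k/n)kz^2$, so $V$ approaches $kz^2$ as $N$ grows. By Lemma 3, the expected number of phase-$j$ records stored at the end of phase $j$ is at most $2k/j+s$.

### B. Ordered keys

An algorithm is *comparison-based* if it accesses keys only by comparing stored keys, the arriving key, and the endpoint of the query. It may be randomized and may keep unlimited other information. Its answer to a query need not be unbiased or be a sum of weights.

**Theorem 5:** Let $0\le s<k$. For every comparison-based algorithm satisfying (A), there are arbitrarily long streams with unit sizes and real keys on which some prefix has mean squared error at least
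$$
\frac{V}{500(s+1)}.
$$

*Proof:* Let $r_1,\dots,r_J$ be independent and uniform on $\{0,\dots,N\}$, and let $I_1=(0,1)$. In phase $j$, present $N$ equally spaced keys inside the open interval $I_j$, in increasing order. They divide $I_j$ into gaps numbered $0,\dots,N$. Let $I_{j+1}$ be gap $r_j$. Finally, query a prefix whose endpoint lies in $I_{J+1}$. The correct answer is $\sum_jr_j$.

Let $R_j\subset\{1,\dots,N\}$ be the positions of the phase-$j$ records stored at the end of phase $j$. The record at position $a$ precedes the keys of later phases, and the query endpoint, exactly when $a\le r_j$. Thus $R_j$ divides $\{0,\dots,N\}$ into $|R_j|+1$ blocks on which all these comparisons are constant. Let $G_j$ be the block containing $r_j$.

Fix the random seed of the algorithm. By induction, $G_1,\dots,G_{j-1}$ determine every comparison up to the end of phase $j$, and hence determine $R_j$. Likewise $G_1,\dots,G_J$ determine the answer. The vectors $(r_1,\dots,r_J)$ that produce a given sequence of blocks are exactly those in $G_1\times\dots\times G_J$. Conditionally on the seed and the blocks, the $r_j$ are therefore independent and uniform on their blocks. So the mean squared error, averaged over the inputs, is at least
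$$
\sum_j\frac{\mathsf E|G_j|^2-1}{12}.
$$

The variable $r_j$ is independent of $R_j$. If the blocks have sizes $g_0,\dots,g_{|R_j|}$, convexity gives
$$
\mathsf E\bigl[|G_j|^2\mid R_j\bigr]=\frac{\sum_bg_b^3}{N+1}\ge\frac{(N+1)^2}{(|R_j|+1)^2}.
$$
By Lemma 3, $\mathsf E|R_j|+1\le2k/j+s+1\le2(s+1)J/j$. Jensen's inequality and $\sum_jj^2\ge J^3/3$ now bound the error below by
$$
\frac{JN^2}{144(s+1)^2}-\frac J{12}.
$$
For large $N$ this exceeds $3JN^2/(500(s+1)^2)$. Apply (8), and fix a choice of the $r_j$ whose error is at least the average. ∎

The term $z^2/4$ in Theorem 2 is also unavoidable for a sample with the threshold probabilities and weights. With $2k$ unit records and distinct keys, the first record alone has variance $z^2/4$. Among comparison-based algorithms that deliver such a sample at all times, the optimal worst-case prefix variance is therefore
$$
\Theta\Bigl(z^2\Bigl(1+\frac{k}{s+1}\Bigr)\Bigr)\qquad\text{for all }k\ge1,\ s\ge0.
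$$

### C. Boxes

Call a one-pass algorithm *stagewise* if it keeps nonnegative weights on its stored records and updates them as follows. An arriving record is appended with its size as weight. The resulting vector is replaced by a random one that, conditionally on the past, has the same mean, the same total, and no positive covariances between distinct records.

VarOpt and all our pair-rule reservoirs are stagewise. No restriction is placed here on how keys are accessed.

**Theorem 6:** Let $d\ge1$ and $0\le s<k$. For every stagewise algorithm satisfying (A), there are arbitrarily long streams with unit sizes and keys in $\mathbb R^d$ on which the final weights $W$ satisfy
$$
\mathsf{Var}\,W(C)\ge\frac{V}{7000\,d\,(s+1)^{1/d}}
$$
for some box $C$.

*Proof:* Let $N=b^d$. In phase $j$, present a grid with $b$ points per side inside an open box $I_j$. The grid hyperplanes divide $I_j$ into cells indexed by $\{0,\dots,b\}^d$. Let $I_{j+1}$ be the cell $r_j$. Let $C$ consist of the keys that are coordinatewise at most a point of $I_{J+1}$. A phase-$j$ record at position $a\in\{1,\dots,b\}^d$ lies in $C$ exactly when $a\le r_j$ coordinatewise.

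Choose the $r_j$ independently. With probability $1/4$ each, $r_j$ is $(0,\dots,0)$ or $(b,\dots,b)$. Otherwise one uniformly chosen coordinate is uniform on $\{0,\dots,b\}$, and the other coordinates equal $b$.

Fix an integer $1\le\rho\le b$ and condition on $r_1,\dots,r_{j-1}$. A phase-$j$ record is separated from any record of an earlier phase with probability at least $1/4$. It is separated from a phase-$j$ record at grid $\ell_\infty$-distance at least $\rho$ with probability at least $\rho/(2d(b+1))$. Both probabilities are at least $\rho/(4db)$.

For a fixed input let $\ell_{ii'}(t)=-\mathsf{Cov}(w_i(t),w_{i'}(t))$, for $i\ne i'$. The stagewise property makes $\ell_{ii'}(t)$ nonnegative and nondecreasing in $t$. It is at most one, since the weights are nonnegative with mean one. As the total is constant,
$$
\sum_{i'\ne i}\ell_{ii'}(t)=\mathsf{Var}\,w_i(t)\ge1/\pi_i(t)-1,
$$
where $\pi_i(t)$ is the probability that $i$ is stored at time $t$. By (5),
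$$
\mathsf{Var}\,W(C)\ge\frac12\sum_j\ \sum_{i\in\text{phase }j}\ \sum_{i'\le jN,\ i'\ne i}\ell_{ii'}(jN)\,\mathbf 1\{C\text{ separates }i,i'\}.
$$

The numbers $\ell_{ii'}(jN)$ depend only on $r_1,\dots,r_{j-1}$. At most $(2\rho)^d-1$ other records of phase $j$ lie at distance less than $\rho$ from $i$. The conditional expectation of the contribution of phase $j$ is therefore at least
$$
\frac{\rho}{8db}\sum_{i\in\text{phase }j}\Bigl(\frac1{\pi_i(jN)}-(2\rho)^d\Bigr). \tag{9}
$$

Put $M=3(s+1)$. For $j\ge J/2$, Lemma 3 gives $\sum_{i\in\text{phase }j}\pi_i(jN)\le M$, so the reciprocals sum to at least $N^2/M$. Take $\rho=\lfloor b(2M)^{-1/d}/2\rfloor$. Then $(2\rho)^d\le N/(2M)$, and $\rho\ge b(2M)^{-1/d}/4$ for large $b$. So (9) is at least $N^2(2M)^{-1-1/d}/(32d)$.

There are at least $J/2$ such phases. By (8), the variance averaged over the inputs is at least $V/(6912\,d\,(s+1)^{1/d})$. Some input attains this bound. ∎

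Any further unbiased resampling of $W$ can only increase the variance. Theorem 4 is thus optimal among stagewise algorithms satisfying (A), for fixed $d$ and $s<k$.

## V. Sampling for Several Classifications

Rules that move more than two weights at a time can escape Theorem 6. They allow a small increase in the variance of arbitrary subsets.

**Lemma 4:** Let $0<\varepsilon\le1$ and $m\ge8/\varepsilon$. Let $\Phi$ be a matrix with $m$ columns, each of norm at most one. There is a matrix $U\succeq0$ with $\operatorname{tr}U=1$ and $U\mathbf 1=0$ such that
$$
U\preceq(1+\varepsilon)\operatorname{diag}U,\qquad \Phi U\Phi^{\mathsf T}\preceq\frac{32}{\varepsilon m}I.
$$

*Proof:* Put $\delta=\varepsilon/(1+\varepsilon)$, so that $\delta m\ge4$. Let the columns of $B$ be an orthonormal basis of $\mathbf 1^\perp$. For $t\in[0,\infty)^m$ define
$$
D=\operatorname{diag}(e^{-t_i}),\qquad A=D^{-1}+\tfrac\delta4\Phi^{\mathsf T}\Phi,\qquad T=B(B^{\mathsf T}AB)^{-1}B^{\mathsf T}.
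$$
Then $T\succeq0$, $T\mathbf 1=0$, $TAT=T$ and $\operatorname{tr}(TA)=m-1$.

If $\Psi^{\mathsf T}\Psi\preceq A$, then $H=\Psi T\Psi^{\mathsf T}$ satisfies $H^2\preceq H$, and hence $H\preceq I$. Taking $\Psi=D^{-1/2}$ and $\Psi=\sqrt{\delta/4}\,\Phi$ gives
$$
T\preceq D,\qquad \Phi T\Phi^{\mathsf T}\preceq(4/\delta)I. \tag{10}
$$

Consider $f(t)=\log\det(B^{\mathsf T}AB)-(1-\delta)\sum_it_i$. We have
$$
\det(B^{\mathsf T}AB)\ge\det(B^{\mathsf T}D^{-1}B)=\frac{\sum_iD_{ii}}{m\prod_iD_{ii}},
$$
and so $f(t)\ge(\delta-1/m)\sum_it_i-\log m$. Thus $f$ attains a minimum on $[0,\infty)^m$. Its partial derivatives are $T_{ii}/D_{ii}-(1-\delta)$. At the minimum, $T_{ii}\ge(1-\delta)D_{ii}$, with equality whenever $D_{ii}<1$. Together with (10), this gives $T\preceq(1+\varepsilon)\operatorname{diag}T$.

Since $T\preceq I$,
$$
\sum_i\Bigl(1-\frac{T_{ii}}{D_{ii}}\Bigr)=1+\frac\delta4\operatorname{tr}(\Phi T\Phi^{\mathsf T})\le1+\frac{\delta m}4\le\frac{\delta m}2.
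$$
The summands are nonnegative, and equal $\delta$ when $D_{ii}<1$. At least $m/2$ indices therefore have $D_{ii}=1$, and $\operatorname{tr}T\ge(1-\delta)m/2$. Take $U=T/\operatorname{tr}T$ and use $8/(\delta(1-\delta))\le32/\varepsilon$. ∎

Say that a family $\mathcal F$ of subsets of $K$ has *local complexity* at most $\gamma\ge1$ if the following holds. For every set of at most $s+2$ records there are vectors $\phi_i$, one for each record, and $\theta_C$, one for each $C\in\mathcal F$, with
$$
\|\phi_i\|\le1,\qquad\|\theta_C\|^2\le\gamma,\qquad\langle\theta_C,\phi_i\rangle=\mathbf 1\{c_i\in C\}.
$$
The vectors may depend on the set of records.

**Theorem 7:** Let $\mathcal F$ have local complexity at most $\gamma$, and let $0<\varepsilon\le1$. There is a rule for which $\widehat x$ satisfies Theorem 1(i), every $C\subset K$ has $\mathsf{Var}\,\widehat X(C)\le(1+\varepsilon)V(C)$, and every $C\in\mathcal F$ has
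$$
\mathsf{Var}\,\widehat X(C)\le\frac{32\gamma}{\varepsilon}\Bigl(\frac V{s+2}+\frac{z^2}4\ln(s+2)\Bigr).
$$

*Proof:* Given $Y$, take its first $m=\min\{|Y|,s+2\}$ records. If $m\ge8/\varepsilon$, apply Lemma 4 to their vectors $\phi_i$. Otherwise use any one pair, for which $1_C^{\mathsf T}U_Y1_C\le1/2$. In both cases,
$$
1_C^{\mathsf T}U_Y1_C\le(1+\varepsilon)\sum_{i:c_i\in C}(U_Y)_{ii}\quad\text{for all }C,
\qquad
1_C^{\mathsf T}U_Y1_C\le\frac{32\gamma}{\varepsilon m}\quad\text{for }C\in\mathcal F.
$$
The first inequality is linear in $U_Y$, so Theorem 1(ii) transfers it to $\mathsf{Cov}\,\widehat x$. For the second, apply (4) and $\sum_{m=2}^{s+1}1/(m+1)\le\ln(s+2)$. ∎

For the classes of $r$ given partitions of $K$, we may take $\gamma=r$, regardless of the number of classes. Let $\phi_i$ be the indicator of the $r$ classes containing $c_i$, divided by $\sqrt r$.

For boxes, replace each coordinate by its rank among the given records, and put $L=\lceil\log_2(s+2)\rceil+1$. Each record lies in $L^d$ dyadic boxes, and each box is a disjoint union of at most $(2L)^d$ dyadic boxes. The same construction gives $\gamma=(2L^2)^d$. For fixed $d$ and $s<k$, the variance of a box is then $O\bigl(kz^2L^{2d+1}/(\varepsilon(s+1))\bigr)$, independently of the length of the stream and the size of $K$.

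## VI. Alternative Methods and Related Work

*1) Structure-aware sampling:* The closest work is that of Cohen, Cormode and Duffield [7], [8]. The transfer of weight between two records is the pivotal step of Deville and Tillé [9] and Srinivasan [10], and [7] applies it to nearby keys. Gaining freedom in a stream by letting weights grow beyond the optimal threshold for the reservoir is the idea of [8]. Our Lemma 2 follows the threshold argument of [5].

The new ingredient is the random choice among the available moves, with probabilities inversely proportional to their variances. It lets Theorem 1 charge all range error to the single budget $V$. We know of no earlier one-pass bound of the form (2). For $s$ of order $k$, Theorem 4 reaches in one pass the order of box error that [7] obtains offline.

*2) Quantile sketches and coresets:* Mergeable summaries [11] and the sketch of Karnin, Lang and Liberty [12] estimate prefixes well, but do not provide the threshold probabilities or the bound $V(C)$ on arbitrary subsets. One could keep such a sketch in the $s$ spare slots, beside a VarOpt sample. For unit sizes the sketch would have squared error of order $(kz/s)^2$, which exceeds (2) by a factor of order $k/s$ when $s\le k$. Karnin and Liberty [13] convert discrepancy bounds into streaming coresets, again without these guarantees for arbitrary subsets.

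*3) Balanced rounding:* Martingale moves to the boundary of a cube underlie the cube method [14]. Covariances dominated by a multiple of their diagonal were used by Bansal and Garg [15] and by Bansal [16]. Lemma 4 is a variant of their construction, and its proof uses leverage-reducing reweighting in the spirit of [17]. The quadratic potential in Theorem 3 also has a counterpart in [16]. An offline tradeoff between balance and robustness is obtained in [18].

*4) Other techniques:* The pair distribution in Theorem 4 comes from the short-edge argument for spanning trees with low crossing number [19]. Nested intervals are a familiar device in lower bounds for comparison-based quantile summaries [20]. Lemma 3 connects that device to variance-optimal sampling.

## VII. Conclusions and Further Developments

The optimality of threshold sampling fixes the distribution of each estimated size, but leaves their joint distribution open. Spare reservoir slots make this freedom usable in a stream and under merging. For ordered keys they reduce the worst-case range variance from order $kz^2$ to order $z^2(1+k/(s+1))$, with no subset worse off than under threshold sampling. This order is optimal for comparison-based algorithms that deliver such a sample at all times.

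The constants in Theorems 2 and 5 do not match. For $d\ge2$, Theorem 6 is proved only for stagewise algorithms, and we do not claim that the logarithmic factors in Theorem 7 are optimal. The methods have not been evaluated on traffic data.
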